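\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\title{Limits of Accuracy of Finite-Cycle Bounds\\
on the Mean Cycle Time in Acyclic Fork-Join Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\maketitle

\begin{abstract}
We examine those upper bounds on the mean cycle time of an acyclic fork-join
network with $n$ nodes which are expected values of a function of the service
times in $m$ cycles. The service times lie in $[0,1]$, and the cycles are
independent and identically distributed. Krivulin's upper bound is the best one
for $m=1$. For independent nodes, the least worst-case error is shown to be
asymptotic to $\ln n/(\pi m)$ as $n\to\infty$ and $m/\ln n\to\infty$. If the
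nodes may be dependent, the least error has the order $\sqrt{\ln n/m}$, provided
that $m$ is large and $(\ln m)^{C\ln\ln\ln m}\le\ln n\le m$. In this range,
Krivulin's bound applied to averaged service times is optimal up to a constant
factor.
\\

\textit{Key-Words:} acyclic fork-join queueing networks, mean cycle time,
maximum of means, minimax bias, polynomial approximation.
\end{abstract}

\section{Introduction}

Acyclic fork-join networks \cite{BMT} describe systems in which jobs are divided
into parts, processed in parallel, and assembled again. Their long-run
performance is measured by the mean cycle time $\gamma$, the average time it
takes all nodes to complete one more service.

Using the $(\max,+)$-algebra, Krivulin \cite{K1} obtained the bounds
\begin{equation}\label{e-K}
\max_i\E[\tau_{i1}]\le\gamma\le\E[\max_i\tau_{i1}],
\end{equation}
where $\tau_{ik}$ is the $k$th service time at node $i$. He pointed out that the
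service times within a cycle may depend on each other in any way. The upper
bound was refined in \cite{K2}, whereas the lower bound is known to be exact;
see the stability condition in \cite{BMT}, and \cite{KN} for tandem queues.

The upper bound in \eqref{e-K} has a property which the exact formula lacks. It
is a single expectation, and so it can be estimated without bias by averaging
short independent runs. The bounds given by subadditivity \cite{King}, in which
the expected completion time of $m$ cycles is divided by $m$, share this
property. We ask how close to $\gamma$ any bound of the kind can be if it is
allowed to use $m$ cycles. Equivalently, we ask for the least worst-case bias of
an estimator of $\gamma$ from $m$ cycles.

In statistics, it is known that the maximum of several means generally has no
unbiased estimator \cite{BC,vH}. Bounds on the bias are available for the
largest sample mean and for other estimators based on selection
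\cite{Aven,vH,VBM}. For two nodes, Bernstein's theorem on the approximation of
$|x|$ \cite{Bern} gives the least bias the order $1/m$. We know of no earlier
result which determines how the least bias over all estimators grows with the
number of means, or how it is affected by dependence.

In this paper we consider service times in $[0,1]$. For $n$ independent nodes,
the least worst-case error of a bound is proved to be
$$
(1+o(1))\frac{\ln n}{\pi m}
\qquad\text{as } n\to\infty,\quad m/\ln n\to\infty .
$$
This is much smaller than the error $\sqrt{\ln n/(2m)}$ guaranteed by applying
\eqref{e-K} to averages over $m$ cycles. Our main result shows that the gain is
lost under the dependence allowed in \cite{K1}. If $m$ is large and
$(\ln m)^{C\ln\ln\ln m}\le\ln n\le m$, every bound has a worst-case error of at
least $c\sqrt{\ln n/m}$. For each $\delta>0$ and large $m$, polynomially many
nodes already force an error of $m^{-1/2-\delta}$.

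The use of polynomial approximation and of mixtures with equal moments follows
\cite{LNS,CL}. For dependent nodes, we adapt the recursive amplification of
approximate degree due to Bun and Thaler \cite{BT} and Sherstov \cite{Sh}, in the
language of indistinguishable distributions \cite{BIVW}. Sherstov's formulas in
$N$ variables have approximate degree $\Omega(N^{1-\delta})$, and they could
replace our construction in the proof of the bound $m^{-1/2-\delta}$. The exact
order needs more: the degree must be proportional to $N$, and the two
distributions must differ by a fixed fraction of the length of a term.

Sections~\ref{S-A} and \ref{S-C} collect the analytic and combinatorial tools.
Section~\ref{S-M} describes the network and the class of bounds. Independent
nodes are treated in Section~\ref{S-I}, and dependent nodes in
Section~\ref{S-D}. Section~\ref{S-E} discusses the scope of the results.

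\section{Preliminary Analytic Results}\label{S-A}

We write $x^{+}=\max(x,0)$, $x^{-}=\max(-x,0)$, $[N]=\{1,\ldots,N\}$, and, as in
the $(\max,+)$-algebra, $\|\bm x\|=\max_i x_i$. Powers have their ordinary
meaning.

Two standard consequences of the inequality
$\E[\max_i S_i]\le\lambda^{-1}\ln\sum_i\E[e^{\lambda S_i}]$, $\lambda>0$, will be
used. If each of $S_1,\ldots,S_M$ is a sum of $u$ independent variables with
values in $[0,1]$, then Hoeffding's lemma gives
\begin{equation}\label{e-H}
\E[\max_i(S_i-\E[S_i])]\le\sqrt{u\ln M/2}.
\end{equation}
If each $S_i$ is stochastically dominated by the binomial law
$\mathrm{Bin}(u,1/q)$ with $q>1$, then $\E[q^{S_i}]\le2^u$, and so
\begin{equation}\label{e-B}
\E[\max_i S_i]\le\log_q M+u\log_q2.
\end{equation}
Neither inequality requires $S_1,\ldots,S_M$ to be independent.

We begin with a smooth distribution that is almost concentrated on the positive
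half-line.

\begin{lemma}\label{L-Y}
For every $\delta>0$ there is a constant $C_\delta$ with the following property.
For each $n\ge2$, there is a random variable $Y$ such that
$$
\E[Y^{+}]+n\E[Y^{-}]\le(1+\delta)\frac{\ln n}{\pi}+C_\delta,
$$
and its distribution function extends to an entire function $\Phi$ with
$|\Phi(z)|\le e^{2|\im z|}$.
\end{lemma}

\begin{proof}
Choose an integer $a\ge2$ and $\vartheta\in(0,\pi/2)$ such that
$(1+1/a)/(2\vartheta)\le(1+\delta)/\pi$. Put $\beta=\ln n/(2\vartheta)$, and
define
$$
g(t)=(1-t^2)^a e^{-i\beta\operatorname{artanh}t},\qquad
h(y)=\int_{-1}^{1}g(t)e^{iyt}\,dt,\qquad
I_j=\int_{-1}^{1}(1-t^2)^j\,dt.
$$
By Plancherel's theorem, $|h(y)|^2/(2\pi I_{2a})$ is a probability density. Let
$Y$ have this density. Since $|h(z)|\le\sqrt{2I_{2a}}\,e^{|\im z|}$, the density
has an entire extension bounded by $e^{2|\im z|}/\pi$. Integration along a
vertical segment from the real axis gives the bound on $\Phi$.

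On $(-1,1)$ we have $|g'(t)|^2\le(\beta^2+4a^2)(1-t^2)^{2a-2}$. Using
Plancherel's theorem again, together with $I_{j-1}/I_j=1+1/(2j)$, we get
$$
\E[Y^{+}]\le\sqrt{\E[Y^2]}
\le\sqrt{(\beta^2+4a^2)I_{2a-2}/I_{2a}}\le(1+1/a)(\beta+2a).
$$

For $y<0$, move the path of integration in $h(y)$ to the circular arc
$t=\tanh(u-i\vartheta)$, $u\in\mathbb R$. The integrand is analytic and bounded
between the two paths. On the arc,
$$
|g(t)|=e^{-\beta\vartheta}|1-t^2|^a,\qquad
\im t=-\tfrac12\sin(2\vartheta)\,|1-t^2|,\qquad
|e^{iyt}|=e^{-|y||\im t|}.
$$
Hence $|h(y)|\le Ce^{-\beta\vartheta}(1+|y|)^{-2}$, with $C$ depending only on
$a$ and $\vartheta$. As $e^{-2\beta\vartheta}=1/n$, the quantity $n\E[Y^{-}]$ is
bounded in terms of $\delta$ alone.
\end{proof}

The next result will show that the factor $1/\pi$ cannot be reduced. For a
probability measure $\nu$, let $J_n(\nu)=\E[\max(0,X_1,\ldots,X_{n-1})]$, where
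the $X_i$ are independent with law $\nu$.

\begin{lemma}\label{L-NU}
Let $0<\delta<1$. If $n$ and $m/\ln n$ are large enough, there are probability
measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $m$, such that
$$
J_n(\nu_1)-J_n(\nu_0)\ge(1-\delta)^3\,\frac{2\ln n}{\pi m}.
$$
\end{lemma}

\begin{proof}
Limits are taken as $n\to\infty$ and $m/\ln n\to\infty$. Put
$b=2(1-\delta)\ln n/(\pi m)$, $c=(1-\delta)b$, and $\Sigma=[-1,0]\cup[b,1]$.
Consider
$$
u(z)=\operatorname{Re}\int_1^z
\sqrt{\frac{\zeta-b}{\zeta-1}}\,\frac{d\zeta}{\sqrt{\zeta(\zeta+1)}},
$$
where the two roots are analytic outside $[b,1]$ and $[-1,0]$ respectively, and
are positive for $\zeta>1$. The boundary values of the integrand on $\Sigma$ are
purely imaginary. Therefore $u$ is single-valued and continuous on $\mathbb C$,
harmonic outside $\Sigma$, and constant on each interval of $\Sigma$. Moreover,
$u(z)=\ln|z|+O(1)$ at infinity, $u=0$ on $[b,1]$, and
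$$
u(x)=-\int_x^b\sqrt{\frac{b-t}{t(1-t^2)}}\,dt,\qquad 0\le x\le b.
$$
Since $b\to0$, we eventually have
$$
-mu(0)\le\frac{\pi mb}{2\sqrt{1-b^2}}\le\ln n,
\qquad\text{whereas}\qquad
-mu(c)\ge\tfrac23\delta^{3/2}mb\to\infty.
$$

Let $v(z)=\ln|\xi+\sqrt{\xi^2-1}|$, with $\xi=1+2z/b$, be the Green function of
the complement of $[-b,0]$. It satisfies $v\ge0$, $e^{v(x)}\ge x/b$ for $x>0$,
and $e^{v(c)}\le6$. Define $W(x)=1/n$ on $[-1,0]$ and $W(x)=x/b$ on $[b,1]$, so
that $W\le e^{mu+v}$ on $\Sigma$.

Suppose that a real polynomial $p$ of degree at most $m$ satisfies $|p|\le W$ on
$\Sigma$. The function $\ln|p|-mu-v$ is subharmonic outside $\Sigma$,
nonpositive on $\Sigma$, and tends to $-\infty$ at infinity. By the maximum
principle,
$$
|p(c)|\le\theta,\qquad\text{where }\theta=6e^{mu(c)}\to0.
$$
The Hahn--Banach and Riesz theorems now provide a signed measure $\sigma$ on
$\Sigma$ such that $\int W\,d|\sigma|\le\theta$, and $\int p\,d\sigma=p(c)$ for
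all polynomials of degree at most $m$.

Let $\omega_0=\sigma^{+}$, and let $\omega_1$ be $\sigma^{-}$ plus a unit mass at
$c$. These measures have equal moments of orders $0,\ldots,m$, and their common
mass is at most $n\theta$. Divide them by $n\sqrt\theta$, and complete them by an
atom at zero to probability measures $\nu_0,\nu_1$. Then
$$
J_n(\nu_0)\le n\int x^{+}d\nu_0\le b\sqrt\theta,\qquad
J_n(\nu_1)\ge c\left(1-e^{-(n-1)/(n\sqrt\theta)}\right).
$$
The difference is at least $(1-\delta-o(1))b$, as required.
\end{proof}

We also need measures with equal moments on the integers. The choice of squares
as interpolation nodes comes from \v{S}palek \cite{Sp}.

\begin{lemma}\label{L-PI}
For integers $k,A\ge2$, there are probability measures $\pi_0,\pi_1$ on
$\{0,1,\ldots,Ak^2\}$ with equal moments up to order $k$, such that
$\pi_1(0)=0$, $\pi_0(0)\ge1-5/A$, and their common mean is at most $4\sqrt k$.
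\end{lemma}

\begin{proof}
For any polynomial $p$ of degree at most $k$, Lagrange interpolation gives
$$
p(0)=\lambda_0p(1)+\sum_{j=1}^{k}(-1)^j\lambda_jp(Aj^2),\qquad
\lambda_j=\frac{2b_j}{Aj^2-1},\quad
b_j=\binom{2k}{k+j}\Big/\binom{2k}{k},
$$
with $\lambda_0>0$. Move the terms with odd $j$ to the left. The two sides then
define positive measures of the same mass, which is at least one. Normalize them
to obtain $\pi_0$ and $\pi_1$ respectively.

Since $\lambda_j\le4b_j/(Aj^2)$ and $b_j\le1$, we have
$1-\pi_0(0)\le\sum_{j\text{ odd}}4/(Aj^2)<5/A$. The mean of $\pi_0$ is at most
$4\sum_jb_j\le2\cdot4^k/\binom{2k}{k}\le4\sqrt k$.
\end{proof}

\section{Further Combinatorial Results}\label{S-C}

For a nonempty family $\mathcal F$ of subsets of $[N]$, and a set
$Z\subseteq[N]$, put
$$
D(Z)=\min_{F\in\mathcal F}|F\setminus Z|.
$$
An \emph{$(N,d,w,M,g)$-system}, where $w\le N$, consists of such a family and
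two random sets $Z_0,Z_1\subseteq[N]$ with the following properties.
\begin{enumerate}
\item The family has at most $M$ members, each of size at most $w$.
\item The sets $Z_0\cap B$ and $Z_1\cap B$ have the same law whenever $|B|\le d$.
\item It holds that $\E[D(Z_0)]-\E[D(Z_1)]\ge gw$.
\end{enumerate}
The second property means that every polynomial of degree at most $d$ in the
indicators $z_j$ of the events $j\in Z$ has the same expectation for $Z_0$ and
$Z_1$.

Our aim is a system in which $N/d$ and $1/g$ are bounded, while $w$ and $\ln M$
are much smaller than $d$. We start from a system in which $N/d$ may be large.

\begin{lemma}\label{L-BASE}
For all integers $s\ge1$ and $N\ge64s$, there is an
$(N,s,32s,2^{8s},1/5)$-system.
\end{lemma}

\begin{proof}
Put $w=32s$. Since $\sum_{i\le s}\binom wi\le(32e)^s<2^{8s}$, one can
successively choose $w$ vectors in $\mathbb F_2^{8s}$ so that any $s$ of them are
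linearly independent. Their inner products with a uniformly random vector form a
random codeword in $\{0,1\}^w$, any $s$ coordinates of which are independent and
uniform.

Identify a word $x$ with the set $\{(j,x_j):j\in[w]\}$, and regard
$[w]\times\{0,1\}$ as a part of $[N]$. Let $\mathcal F$ consist of the codewords,
let $Z_1$ be the random codeword, and let $Z_0$ be a uniformly random word. Then
$D(Z_1)=0$. By \eqref{e-H}, applied to the numbers of agreements with the
codewords, $\E[D(Z_0)]\ge w/2-w\sqrt{(\ln2)/8}\ge w/5$.
\end{proof}

The next lemma reduces the ratio $N/d$ at a small cost in $g$.

\begin{lemma}\label{L-AMP}
There is an absolute constant $q_*$ with the following property. Let $q\ge q_*$
and $30\le\rho\le\log_2q$ be integers. Suppose that an $(N,d,w,M,g)$-system
satisfies
$$
q^{19}\le N/d\le q^{20},\qquad M\le q^{30w/\rho}.
$$
Then there is a $(q^6N,\,q^7d,\,\rho w,\,q^{26w},\,g-120/\rho)$-system.
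\end{lemma}

\begin{proof}
Throughout the proof, $q$ is sufficiently large. Put
$$
N'=q^6N,\quad d'=q^7d,\quad k=q^8,\quad K=5q^{17},\quad T=q^{25},\quad
\ell=\lceil d/2\rceil.
$$
Take $\pi_0,\pi_1$ from Lemma~\ref{L-PI} with $A=5q$. They are supported on
$[0,K]$, their mean is at most $4q^4$, and $\pi_0(0)\ge1-1/q$.

For a map $h:[N]\times[T]\times[\rho]\to[N']$, write
$H(j,a)=\{h(j,a,i):i\in[\rho]\}$. The new family consists of the sets
$$
\bigcup_{j\in F}H(j,a_j),\qquad F\in\mathcal F,\quad a_j\in[T].
$$
There are at most $MT^w\le q^{26w}$ choices of $F$ and $(a_j)$, and each set has
at most $\rho w\le N'$ elements. Let $D'$ denote the function $D$ of this family.

Given $Z\subseteq[N]$, choose independent integers $t_j$ with laws $\pi_{z_j}$.
For each $j$, draw $t_j$ independent uniform labels $a\in[T]$. Let $Y$ be the
union of the sets $H(j,a)$ over all $j$ and all labels drawn for $j$. In this
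way $Z_0,Z_1$ produce random sets $Y_0,Y_1$. Since $t_j\ge1$ for $j\in Z$, we
always have
\begin{equation}\label{e-DD}
D'(Y)\le\rho D(Z).
\end{equation}

\emph{Step 1: the loss in \eqref{e-DD} is small on average.}
Choose $h$ uniformly at random, independently of everything else. Let
$\widetilde Z=\{j:t_j\ge1\}$. Given $Z$, each of the numbers
$|F\cap(\widetilde Z\setminus Z)|$ is dominated by $\mathrm{Bin}(w,1/q)$. From
\eqref{e-B} and $\log_q2\le1/\rho$, we get
$$
\E[D(Z)-D(\widetilde Z)]\le31w/\rho.
$$

By Markov's inequality, $\sum_jt_j\le q^{9/2}N$ except with probability at most
$4q^{-1/2}$. Suppose that this inequality holds. Condition on $Z$, the numbers
$t_j$, the labels drawn, and the values of $h$ at these labels. Then $Y$ is
fixed, and $|Y|\le\rho q^{9/2}N$.

For given $F$ and $(a_j)$, reveal one by one the values $h(j,a_j,i)$ with
$j\in F\setminus\widetilde Z$, which are still independent and uniform. Call a
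value wasted if it lies in $Y$ or repeats an earlier one. Each value is wasted
with conditional probability at most $\rho(q^{9/2}+1)N/N'\le1/q$. By
\eqref{e-B}, the largest number of wasted values over all choices of $F$ and
$(a_j)$ has expectation at most $27w$. This number is an upper bound for
$\rho D(\widetilde Z)-D'(Y)$. Consequently,
\begin{equation}\label{e-LOSS}
\E[\rho D(Z_0)-D'(Y_0)]\le31w+27w+4q^{-1/2}\rho w\le59w.
\end{equation}

\emph{Step 2: the choice of $h$.}
For $B\subseteq[N']$ with $|B|\le d'$, let $\alpha_j$ be the fraction of labels
$a\in[T]$ for which $H(j,a)$ meets $B$. Call $j$ heavy for $B$ if
$\alpha_j>1/(2K)$, and light otherwise.

Each $H(j,a)$ meets $B$ with probability at most
$\rho d'/N'\le\rho q^{-18}\le1/(12K)$. By the Chernoff bound, each $j$ is heavy
with probability at most $(e/6)^{T/(2K)}\le2^{-q^8/10}$, independently of the
others. There are at most $(eN'/d')^{d'}\le q^{20d'}$ sets $B$. The probability
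that one of them has $\ell$ or more heavy indices is thus at most
$$
q^{20d'}\binom N\ell2^{-q^8\ell/10}
\le\left(q^{40q^7}\cdot2eq^{20}\cdot2^{-q^8/10}\right)^{\ell}<\frac12.
$$
The variable in \eqref{e-LOSS} is nonnegative, so Markov's inequality applies to
its conditional expectation given $h$. We may therefore fix $h$ so that every
$B$ has fewer than $\ell$ heavy indices, and this conditional expectation is at
most $118w$. With \eqref{e-DD} applied to $Z_1$, we obtain
\begin{equation}\label{e-ADV}
\E[D'(Y_0)]-\E[D'(Y_1)]\ge\rho gw-118w.
\end{equation}

\emph{Step 3: the restrictions of $Y_0$ and $Y_1$ almost agree.}
Let $G_0,G_1$ be the generating functions of $\pi_0,\pi_1$. For $|B|\le d'$,
$$
\Prob(Y\cap B=\emptyset\mid Z)=\prod_{j=1}^{N}(u_j+z_jv_j),
$$
where $u_j=G_0(1-\alpha_j)$ and $v_j=(G_1-G_0)(1-\alpha_j)$. Both $u_j$ and
$u_j+z_jv_j$ lie in $[0,1]$. The derivatives of $G_1-G_0$ of orders $0,\ldots,k$
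vanish at $1$, and the next derivative is bounded by $K^{k+1}$ on $[0,1]$. Hence
$|v_j|\le(K\alpha_j)^{k+1}\le2^{-k}$ for light $j$.

Expand the product over the light indices, keeping the heavy factors intact. The
terms with fewer than $\ell$ light factors $z_jv_j$ have degree at most
$2\ell-2\le d$. Their expectations for $Z_0$ and $Z_1$ are equal. The remaining
terms have total absolute value at most
$$
\sum_{i\ge\ell}\binom Ni2^{-ki}
\le\sum_{i\ge\ell}\left(2eq^{20}2^{-k}\right)^i\le2\cdot2^{-kd/4}.
$$
It follows that
$|\Prob(Y_1\cap B=\emptyset)-\Prob(Y_0\cap B=\emptyset)|\le4\cdot2^{-kd/4}$.

\emph{Step 4: exact agreement.}
We apply a Fourier correction, as in \cite{AGM,BIVW}. Put
$$
\chi_B(Y)=\prod_{b\in B}(2\cdot\bm1\{b\notin Y\}-1),\qquad
e_B=\E[\chi_B(Y_1)]-\E[\chi_B(Y_0)].
$$
Expanding $\chi_B$ and using Step 3, we find
$$
\sum_{|B|\le d'}|e_B|\le4\left(3q^{20}\right)^{q^7d}2^{-q^8d/4}\le1/q.
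$$
The signed measure $\psi=2^{-N'}\sum_{|B|\le d'}e_B\chi_B$ on the subsets of
$[N']$ has total mass $e_\emptyset=0$. Its parts $\psi^{+}$ and $\psi^{-}$ thus
have the same mass $\eta\le1/(2q)$.

Add $\psi^{+}$ to the law of $Y_0$, add $\psi^{-}$ to the law of $Y_1$, and
divide both by $1+\eta$. By orthogonality of the characters, the resulting laws
give equal expectations to all $\chi_B$ with $|B|\le d'$. Hence their
restrictions to every such $B$ coincide. The left side of \eqref{e-ADV} changes
by at most $2\eta\rho w\le w$, which completes the proof.
\end{proof}

We now iterate the lemma. The map $\varphi(R)=R-\lfloor R/19\rfloor$ is
nondecreasing on the integers, and $18R/19\le\varphi(R)\le19R/20$ for $R\ge380$.
Fix an integer $R_*\ge380$ so large that $2^{R_*/20}\ge q_*$ and
\begin{equation}\label{e-RS}
2000\,l^2\le(20/19)^{l-1}R_*/20\qquad\text{for all }l\ge1.
\end{equation}

\begin{lemma}\label{L-IT}
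Let integers $R_0,\ldots,R_L$ satisfy $R_{l-1}=\varphi(R_l)$ and $R_1\ge R_*$.
Let positive integers $\rho_1\le\cdots\le\rho_L$ satisfy $\rho_l\le R_l/20$ and
$\sum_l120/\rho_l\le1/10$. Then for each integer $s\ge1$, there is a
$(2^{R_0}d,\,d,\,w,\,2^{R_0w},\,1/10)$-system with
$$
d=2^{7(R_L-R_0)}s,\qquad w=32s\rho_1\cdots\rho_L.
$$
\end{lemma}

\begin{proof}
Start from Lemma~\ref{L-BASE} with $N=2^{R_L}s$. For $l=L,\ldots,1$, apply
Lemma~\ref{L-AMP} with $q_l=2^{\lfloor R_l/19\rfloor}$ and $\rho_l$. Note that
$30\le\rho_l\le R_l/20\le\log_2q_l$. Before step $l$, the ratio $N/d$ equals
$2^{R_l}$, which lies between $q_l^{19}$ and $q_l^{20}$.

The condition on $M$ holds at the start, since $q_L^{1/\rho_L}\ge2$. After step
$l$, we have $M\le q_l^{26w/\rho_l}$ in terms of the new value of $w$. If $l>1$,
then $\log_2q_{l-1}\ge R_{l-1}/20\ge(18/20)\log_2q_l$, and so
$M\le q_{l-1}^{30w/\rho_{l-1}}$. Thus the next step is allowed. Finally,
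$q_1\cdots q_L=2^{R_L-R_0}$ and $q_1\le2^{R_0}$.
\end{proof}

\section{A Stochastic Model of Queueing Networks}\label{S-M}

We use the model of \cite{K1}. The network is an acyclic directed graph with $n$
single-server nodes and unlimited buffers. Node $i$ has a set $\mathbf P(i)$ of
predecessors and $r_i$ initial customers, with $r_i=\infty$ if
$\mathbf P(i)=\emptyset$. With $\oplus=\max$ and $\otimes=+$, the departure
epochs satisfy
\begin{equation}\label{e-X}
x_i(k)=\tau_{ik}\otimes
\Bigl(x_i(k-1)\oplus\bigoplus_{j\in\mathbf P(i)}x_j(k-r_i)\Bigr),
\end{equation}
where $x_i(0)=0$, and $x_i(k)=-\infty$ for $k<0$. The vectors
$\bm\tau_k=(\tau_{1k},\ldots,\tau_{nk})$ are independent, with a common law $P$
on $[0,1]^n$. The mean cycle time is $\gamma(P)=\lim_k\|\bm x(k)\|/k$.

The following known fact is proved for completeness.

\begin{proposition}\label{P-G}
With probability one, $\gamma(P)=\|\bm\mu\|$, where $\bm\mu=\E[\bm\tau_1]$.
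\end{proposition}

\begin{proof}
Put $S_i(k)=\tau_{i1}+\cdots+\tau_{ik}$. Unfolding \eqref{e-X} represents
$x_i(k)$ as a sum of at most $k+n$ service times. As the graph is acyclic, each
node contributes at most one run of consecutive services. Therefore
$$
\max_iS_i(k)\le\|\bm x(k)\|
\le(k+n)\|\bm\mu\|+2\sum_{i=1}^{n}\max_{l\le k}|S_i(l)-l\mu_i|,
$$
and the strong law of large numbers applies.
\end{proof}

An \emph{$m$-cycle bound} for a class of laws is a bounded Borel function $f$
such that
$$
\gamma(P)\le\E_P[f(\bm\tau_1,\ldots,\bm\tau_m)]
$$
for all $P$ in the class. Its \emph{error} is the supremum of
$\E_P[f]-\gamma(P)$ over the class. We denote the infimum of the errors by
$\Delta(n,m)$ for the class of all laws on $[0,1]^n$, and by $\Delta_0(n,m)$ for
the class of product laws.

By Proposition~\ref{P-G}, these numbers are the same for all networks with $n$
nodes. Since a constant can be added to $f$, the least worst-case absolute bias
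of an estimator of $\gamma$ in the two classes equals $\Delta/2$ and
$\Delta_0/2$ respectively.

\begin{proposition}\label{P-AV}
In either class, every one-cycle bound satisfies $f(\bm t)\ge\|\bm t\|$.
Furthermore, $\|\bm\tau_1+\cdots+\bm\tau_m\|/m$ is an $m$-cycle bound with error
at most $\sqrt{\ln n/(2m)}$.
\end{proposition}

\begin{proof}
For the first claim, take $P$ concentrated at $\bm t$. The second follows from
Jensen's inequality and \eqref{e-H}.
\end{proof}

Thus the upper bound in \eqref{e-K} is the best one-cycle bound. All our lower
bounds on the error rest on the next observation.

\begin{proposition}\label{P-MIX}
Let $P_0,P_1$ be random members of a class of laws. Suppose that
$(\bm\tau_1,\ldots,\bm\tau_m)$ has the same unconditional law under $P_0$ and
$P_1$. Then every $m$-cycle bound for the class has error at least
$\E[\gamma(P_1)]-\E[\gamma(P_0)]$.
\end{proposition}

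\begin{proof}
The common unconditional expectation of $f$ is at least $\E[\gamma(P_1)]$, and
it exceeds $\E[\gamma(P_0)]$ by at most the error.
\end{proof}

\section{Bounds for Independent Service Times}\label{S-I}

\begin{theorem}\label{T-I}
If $n\to\infty$ and $m/\ln n\to\infty$, then
$$
\Delta_0(n,m)=(1+o(1))\frac{\ln n}{\pi m}.
$$
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$. To get the lower bound, draw $X_1,\ldots,X_{n-1}$
independently from one of the measures in Lemma~\ref{L-NU}, and put $X_n=0$.
Given these values, let the service times be independent Bernoulli variables
with means $(1+X_i)/2$. The probability of any outcome of $m$ cycles is a product
of polynomials of degree at most $m$ in the separate variables $X_i$. Its
expectation is therefore the same for $\nu_0$ and $\nu_1$. By
Proposition~\ref{P-MIX},
$$
\Delta_0(n,m)\ge\frac{J_n(\nu_1)-J_n(\nu_0)}{2}
\ge(1-\delta)^3\frac{\ln n}{\pi m}.
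$$

To get the upper bound, let $Y_1,\ldots,Y_n$ be independent copies of the
variable in Lemma~\ref{L-Y}, and put $\lambda=m/(1+\delta)$. For
$\bm\mu\in[0,1]^n$, define $V=\max_i(\mu_i-Y_i/\lambda)$ and
$$
F(\bm\mu)=\E[\min(V^{+},1)]
=\int_0^1\Bigl(1-\prod_{i=1}^{n}\bigl(1-\Phi(\lambda(\mu_i-t))\bigr)\Bigr)dt.
$$
The first expression shows that
\begin{equation}\label{e-F}
-\E[Y^{+}]/\lambda\le F(\bm\mu)-\|\bm\mu\|\le n\E[Y^{-}]/\lambda.
\end{equation}

Write $\mu=(1+x)/2$. As a function of $x$, the entire function
$\Phi(\lambda(\mu-t))$ is bounded by $e^{\lambda|\im x|}$. Cauchy's estimate on
the ellipse with foci $\pm1$ and minor semiaxis $\sinh s$ bounds its $j$th
Chebyshev coefficient by $2e^{\lambda\sinh s-js}$. Choose $s>0$ with
$\sinh s<(1+\delta)s$. Truncation of the Chebyshev series at degree $m$ then
gives an error at most $\eta=Ce^{-cm}$, uniformly in $\mu,t\in[0,1]$, where
$C,c>0$ depend only on $\delta$. Note that $n\eta=o(1/m)$.

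Replace each $\Phi$ in the integral by its truncation. We obtain a polynomial
$\widetilde F$ of degree at most $m$ in each variable, with
$$
|\widetilde F-F|\le(1+\eta)^n-1=o(1/m).
$$
In every monomial of $\widetilde F$, substitute $\tau_{i1}\cdots\tau_{ij}$ for
$\mu_i^j$. By independence, the resulting function of $m$ cycles has expectation
$\widetilde F(\bm\mu)$. After adding a constant, we conclude from \eqref{e-F}
that
$$
\Delta_0(n,m)\le\frac{\E[Y^{+}]+n\E[Y^{-}]}{\lambda}+o(1/m)
\le(1+\delta)^2\frac{\ln n}{\pi m}+O(1/m).
$$
Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\section{Bounds for Dependent Service Times}\label{S-D}

We first convert the systems of Section~\ref{S-C} into laws of service times.

\begin{lemma}\label{L-EMB}
If there is an $(N,d,w,M,g)$-system with $d\ge2m$, $M\le n$ and $g>0$, then
$\Delta(n,m)\ge g\sqrt{w/(6N)}$.
\end{lemma}

\begin{proof}
Adjoin $N$ new elements to the ground set, and include them in both $Z_0$ and
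$Z_1$. Use them to enlarge every $F\in\mathcal F$ to exactly $w$ elements. This
preserves the second property of the system and the values of $D$.

For $Z\subseteq[2N]$, put $\zeta_j=2z_j-1$. Define a law on
$\bm\xi\in\{-1,1\}^{2N}$ by its density
$$
p_Z(\bm\xi)=\frac12\Bigl(1+\frac1{\sqrt{2N}}\sum_{j=1}^{2N}\zeta_j\xi_j\Bigr)^2
$$
with respect to the uniform law. Its total mass is one because $\zeta_j^2=1$.

Assign a node to each $F\in\mathcal F$, and give any remaining nodes zero service
times. In each cycle, draw a fresh $\bm\xi$ from $p_Z$. The service time at node
$F$ is $1$ if $S_F=\sum_{j\in F}\xi_j$ is positive, and $0$ if it is negative. A
tie is resolved by a fair coin. Denote this law of service times by $P_Z$.

The probability of any outcome of $m$ cycles is a polynomial of degree at most
$2m$ in the $z_j$. Hence $P_{Z_0}$ and $P_{Z_1}$ satisfy the condition of
Proposition~\ref{P-MIX}.

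The function $\operatorname{sgn}S_F$ is odd in $\bm\xi$, so only the linear part
of $p_Z$ contributes to its mean. Under the uniform law,
$\E[\xi_j\operatorname{sgn}S_F]$ is zero for $j\notin F$, and equals
$\kappa=\E|S_F|/w$ for $j\in F$. H\"older's inequality and $\E[S_F^4]\le3w^2$
give $\kappa\ge1/\sqrt{3w}$. Since $\sum_{j\in F}\zeta_j=w-2|F\setminus Z|$,
Proposition~\ref{P-G} yields
$$
\gamma(P_Z)=\frac12+\frac{\kappa}{\sqrt{2N}}\Bigl(\frac w2-D(Z)\Bigr).
$$
The expected cycle times for $Z_1$ and $Z_0$ thus differ by at least
$\kappa gw/\sqrt{2N}\ge g\sqrt{w/(6N)}$.
\end{proof}

The main result can now be stated.

\begin{theorem}\label{T-D}
(a) There are absolute constants $c,C>0$ such that, for all large $m$ and all $n$
with $(\ln m)^{C\ln\ln\ln m}\le\ln n\le m$,
$$
c\sqrt{\frac{\ln n}{m}}\le\Delta(n,m)\le\sqrt{\frac{\ln n}{2m}}.
$$

(b) For every $\delta>0$, there is $C_\delta$ such that
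$\Delta(n,m)\ge m^{-1/2-\delta}$ for all $m\ge C_\delta$ and
$n\ge m^{C_\delta}$.
\end{theorem}

\begin{proof}
The upper bound is given by Proposition~\ref{P-AV}. In the notation of
Lemma~\ref{L-IT}, Lemma~\ref{L-EMB} shows that
\begin{equation}\label{e-MAIN}
\Delta(n,m)\ge\frac1{25}\sqrt{\frac{w}{2^{R_0}d}}
\qquad\text{if } d\ge2m \text{ and } R_0w\le\log_2n.
\end{equation}
It remains to choose the parameters.

(a) Given an integer $R\ge R_*$, iterate $\varphi$ from $R_L=R$ until the first
value $R_0<R_*$ is reached. The number of steps $L=L(R)$ is nondecreasing in
$R$, and $L=O(\ln R)$. Take $\rho_l=2000\,l^2$. The conditions of
Lemma~\ref{L-IT} hold by \eqref{e-RS} and $\sum_ll^{-2}<5/3$. Put
$$
U(R)=32\rho_1\cdots\rho_L,\qquad X(R)=2^{7R}/U(R).
$$
The function $U$ is nondecreasing, and $U(R)\le R^{O(\ln\ln R)}$. Hence
$X(R+1)\le2^7X(R)$, and $X(R)\ge2^R$ for large $R$. For every $s$, we have
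$d/w=2^{-7R_0}X(R)$.

Let $C_1=4R_*2^{7R_*}$, and take the least $R\ge R_*$ with
$X(R)\ge C_1m/\ln n$. Since $X(R_*)<C_1$ and $\ln n\le m$, we have $R>R_*$, and
so $X(R)\le2^7C_1m/\ln n$. It follows that $R=O(\ln m)$ and
\begin{equation}\label{e-DW}
4R_*\frac{m}{\ln n}\le\frac dw\le2^7C_1\frac{m}{\ln n}.
\end{equation}

If $C$ and $m$ are large enough, the lower restriction on $n$ gives
$\ln n\ge2^7C_1U(R)$. Then $2^{7(R-R_0)}\le X(R)U(R)\le m$, and we can choose
$s$ so that $2m\le d\le4m$. By \eqref{e-DW}, $R_0w\le R_*w\le\ln n$. Thus
\eqref{e-MAIN} applies, and the right inequality in \eqref{e-DW} gives the claim.

(b) Choose $L$ so that $\theta=(19/20)^L$ satisfies $(1-\theta)(1+\delta)\ge1$.
Take
$$
s=1,\qquad \rho_1=\cdots=\rho_L=1200L,\qquad
R_L=\lceil(1+\delta)\log_2(2m)/7\rceil.
$$
The conditions of Lemma~\ref{L-IT} hold for large $m$. As $R_0\le\theta R_L$, we
have $d\ge2m$. The number $w$ depends only on $\delta$, so that
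$R_0w\le C_\delta\log_2m$ for a suitable $C_\delta$. Finally,
$2^{R_0}d\le2^{7R_L}\le2^7(2m)^{1+\delta}$. For large $m$, the lower bound in
\eqref{e-MAIN} is therefore at least $m^{-1/2-\delta}$.
\end{proof}

\section{Discussion and Examples}\label{S-E}

Consider first a single cycle. Since $\E\|\bm\tau_1\|\le\min(1,n\gamma)$, the
error of the upper bound in \eqref{e-K} is at most $1-1/n$. Equality holds when
one uniformly chosen node has service time $1$ and the others have $0$. By
Proposition~\ref{P-AV}, $\Delta(n,1)=1-1/n$.

In the example with dependent service times in \cite{K1}, stronger dependence
brings the two sides of \eqref{e-K} together. In the worst case, dependence is
what prevents improvement. In the range of Theorem~\ref{T-D}(a) with
$\ln n=o(m)$, the least error $\Delta$ has the order $\sqrt{\Delta_0}$.
Table~\ref{B-1} gives two examples.

\begin{table}[ht]
\centering
\begin{tabular}{||c|c|c||}
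\hline\hline
$n$ & $\Delta_0(n,m)$ & $\Delta(n,m)$ \\
\hline
$\lceil m^a\rceil$, $a\ge C_\delta$ fixed & $\sim a\ln m/(\pi m)$
 & at least $m^{-1/2-\delta}$ \\
$\lceil\exp(m^a)\rceil$, $0<a<1$ fixed & $\sim m^{a-1}/\pi$
 & of order $m^{(a-1)/2}$ \\
\hline\hline
\end{tabular}
\caption{Least errors of $m$-cycle bounds as $m\to\infty$.}\label{B-1}
\end{table}

The examples behind both lower bounds use only the service times $0$ and $1$.
These lower bounds therefore also hold for the wider classes of service times
with finite variance. Our upper bounds do use boundedness. They concern
expectations only, and no claim is made about the variance of the polynomial
estimator in Theorem~\ref{T-I}.

Some growth of $n$ is necessary in Theorem~\ref{T-D}. Reading each node in its
own group of $\lfloor m/n\rfloor$ cycles makes the nodes independent, and so
$\Delta(n,m)\le\Delta_0(n,\lfloor m/n\rfloor)$. By Theorem~\ref{T-I}, this is
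$o(\sqrt{\ln n/m})$ when $n\to\infty$ and $n^2\ln n=o(m)$. We have not determined
the exact order of $\Delta(n,m)$ for $n$ polynomial in $m$, nor the best constant
in Theorem~\ref{T-D}(a). The constant given by our proof is very small.

\end{document}
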